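# Few-Shot Meta Learning Can Match the Best $m$ Initializations in Polynomial Time, for Every Task Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou et al. [1] improve MAML [2] by learning one initialization for each group of similar tasks. Their analysis leaves open whether the benefit of such groups can be learnt efficiently from few-shot tasks. We prove that it can, with no assumption that the tasks form groups. For smooth convex risks with bounded gradient covariance, our meta-learner adapts to a new task within $\varepsilon$ of the best convex combination of any $m$ bounded initializations. It needs $\mathrm{poly}(1/\varepsilon)\log m$ examples per task, whatever the dimension $d$, and $\mathrm{poly}(d,m,1/\varepsilon)$ tasks and time. For strongly convex risks it also learns explicit initializations and an assignment rule, whose error has the optimal order $\sqrt{\log m/K}$ for $K$ shots. Sec. A states the results and compares them with earlier work. Sec. B proves Theorem 1, and Sec. C proves the remaining results.

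Table 1: Guarantees for competing with $m$ models at fixed accuracy, confidence and signal-to-noise ratio.

| method | task distribution | risks | shots per task | tasks and time |
|---|---|---|---|---|
| Kong et al. [3] | $m$ separated atoms | linear regression | $\tilde O(\sqrt m)$ | polynomial |
| Kong et al. [4] | $m$ separated atoms | linear regression | polylogarithmic | quasi-polynomial |
| **Theorem 1** | **arbitrary** | **smooth convex** | $O(\log m)$ | **polynomial** |

## A Main Results

### A.1 Problem Setting

**Tasks.** A task $T\sim\mathcal T$ is a distribution over examples $z$. Its risk is $\mathcal L_T(\theta)=\mathbb E_{z\sim T}\,\ell(\theta,z)$ for $\theta\in\mathbb R^d$. The meta-learner draws independent tasks and sees $K$ i.i.d. examples from each. It then adapts to a new task from $K$ examples. Running time counts arithmetic operations, gradient evaluations and Gaussian draws, with symmetric eigendecomposition as a polynomial-time primitive.

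**Assumption 1.** *There are known $L,\sigma>0$ such that, for every task, $\nabla\mathcal L_T$ is $L$-Lipschitz and*
$$\mathbb E_{z\sim T}\nabla\ell(\theta,z)=\nabla\mathcal L_T(\theta),\qquad \mathrm{Cov}_{z\sim T}\big(\nabla\ell(\theta,z)\big)\preceq\sigma^2I\qquad\text{for all }\theta .$$

The noise may be heavy-tailed and may differ between tasks. For example, logistic regression with $\mathbb E\,xx^\top\preceq I$ and arbitrary labels satisfies the assumption with $L=\sigma=1$, although its sample gradients can have norm $\sqrt d$.

**The question.** Zhou et al. [1] bound the excess risk after adaptation by a stability term plus a term measuring the distance from the initialization to the task optimum. This motivates their method TSA-MAML, which applies $k$-means to adapted parameters. Their bound takes the initializations and the assignment of tasks as given.

Finding these is difficult when $K\ll d$. An empirical gradient then carries noise of norm about $\sigma\sqrt{d/K}$, which can far exceed the differences between groups. An oracle that knows $m$ good initializations can choose among them with about $\log m$ shots. We ask whether an efficient learner can match this oracle when every task it sees is equally small.

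### A.2 Competing with Any $m$ Initializations

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $R>0$, $\varepsilon,\delta\in(0,\frac12]$ and*
$$K\ge\varepsilon^{-C}\Big(1+\frac{\sigma^2}{L^2R^2}\Big)\log\frac m\delta .$$
*There is a meta-learner that uses $(dm/\varepsilon\delta)^C$ tasks and outputs an adaptation rule with iterates $\theta^0=0,\theta^1,\dots,\theta^q$, where $q\le\varepsilon^{-C}$. Training and adaptation take time $K(dm/\varepsilon\delta)^C$.*

*Take any $\mathcal T$ satisfying Assumption 1 and any $c_1,\dots,c_m$ of norm at most $R$, all unknown to the learner. Put $\mathcal C=\mathrm{conv}\{\pm c_1,\dots,\pm c_m\}$. With probability at least $1-\delta$ over training, a new task $T\sim\mathcal T$ and its adaptation, the following hold whenever $\mathcal L_T(0)-\inf\mathcal L_T\le LR^2$.*

*(a) If $\mathcal L_T$ is convex, then*
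$$\mathcal L_T(\theta^q)\le\min_{c\in\mathcal C}\mathcal L_T(c)+\varepsilon LR^2 .$$

*(b) Even without convexity, some $t<q$ satisfies $\max_{c\in\mathcal C}\langle\nabla\mathcal L_T(\theta^t),\theta^t-c\rangle\le\varepsilon LR^2$.*

The comparator in (a) is chosen separately for each task. It covers the best hard assignment to $m$ initializations and every soft assignment. The task optima may therefore form a continuum. Tasks that violate the condition on the initial gap may be in the majority and arbitrarily far away.

**Method.** Adaptation is preconditioned gradient descent with weight decay. The preconditioner has trace one, which removes the dimension from the gradient noise. The difficulty is to make it retain the signal. Meta-training finds a subspace of polynomial dimension that captures the frequently occurring part of the tensors $(\nabla\mathcal L_T)^{\otimes k}$, for logarithmic $k$. A new task contracts this subspace with its own noisy gradients, one tensor factor at a time. The $k$ matrices produced along the way average to the preconditioner.

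### A.3 Learning Group-Specific Initializations at the Optimal Rate

Now suppose also that every risk is $\mu$-strongly convex, with $\mu$ known. Write $\kappa=L/\mu$ and let $\theta_T^*$ be the minimizer of $\mathcal L_T$. We measure task similarity near a point $\theta$ by
$$r_\alpha(\theta)=\min\big\{r\ge0:\ \mathbb P_{T\sim\mathcal T}(\|\theta_T^*-\theta\|\le r)\ge\alpha\big\}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,\frac12]$, $R>0$, $\Lambda=\log\frac2{\alpha\delta}$ and $K\ge(2\kappa)^C\Lambda$. There is a meta-learner that outputs $O(\alpha^{-1}\log\frac1\delta)$ initializations and a $K$-shot assignment rule. Its task count and running time are polynomial in $d,K,\kappa,1/\alpha,\log\frac1\delta$ and $\log(2+\mu R/\sigma)$.*

*For every $\mathcal T$ satisfying the assumptions, and every fixed task $T$ satisfying them with $\|\theta_T^*\|\le R$, the assigned initialization $\hat\theta$ obeys, with probability at least $1-\delta$,*
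$$\|\hat\theta-\theta_T^*\|\le C\kappa^4\,r_\alpha(\theta_T^*)+(2\kappa)^C\frac\sigma\mu\sqrt{\frac\Lambda K}.$$

Thus a task benefits from its nearest $\alpha$-fraction of neighbours, wherever the other optima lie. Neither $d$ nor $R$ affects the error or the number of shots.

**Corollary 1.** *Suppose $\|\theta_T^*\|\le R$ almost surely, and take $\alpha=\delta/m$ in Theorem 2. For any $c_1,\dots,c_m\in\mathbb R^d$, with probability at least $1-2\delta$ over training, $T\sim\mathcal T$ and its examples,*
$$\|\hat\theta-\theta_T^*\|\le(2\kappa)^{O(1)}\Big(\min_i\|c_i-\theta_T^*\|+\frac\sigma\mu\sqrt{\frac{\log(m/\delta)}K}\Big).$$

This controls the distance that drives the bound of [1], with both the initializations and the assignment learnt from data. A Gaussian observation can be split into independent replicates, so Theorem 2 also applies to single observations.

**Corollary 2.** *Let $\pi$ be any distribution on $\mathbb R^d$ and let $\alpha\le\frac12$. From samples of $\pi*\mathcal N(0,I)$, one can compute $O(\alpha^{-1}\log\frac1\alpha)$ points in time $\mathrm{poly}(d,1/\alpha,\log(2+R))$ with the following guarantee. With probability at least $0.9$, every atom of $\pi$ with mass at least $\alpha$ and norm at most $R$ is within $O(\sqrt{\log(1/\alpha)})$ of one of these points.*

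A standard Fano argument shows that the factor $\sigma^2\log m$ in Theorem 1, and the rate in Corollary 1 for fixed $\kappa$ and $\delta$, cannot be improved.

**Proposition 1.** *Let $m\ge16$ and $R=\sigma\sqrt{\log m/(2K)}$. There is a uniform mixture of $m$ tasks, with $L=\mu=1$ and $\|\theta_T^*\|=R$, on which every $K$-shot rule has $\|\hat\theta-\theta_T^*\|\ge R/\sqrt2$ and excess risk at least $R^2/4$ with probability at least $\frac12$. This holds even if the rule knows the mixture.*

### A.4 Comparison with Earlier Work

**Small tasks.** For separated mixtures of $m$ linear regressions, [3] needs some tasks with about $\sqrt m$ examples. The method of [4] reaches logarithmic task size using $m^{\Theta(\log m)}$ tasks. The methods of [5, 6, 7] recover one regression component of weight $\alpha$ without a finite mixture model for the rest. In polynomial time, they need task sizes polynomial in $1/\alpha$. The uncorrupted model of [4] is a special case of ours, through the loss $\frac12\|\theta\|^2-y\langle x,\theta\rangle$.

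**Implicit tensors.** Liu and Li [8] introduced the level-by-level projection of moment tensors that underlies Lemma 2, and Diakonikolas and Kane [9] generalized it. These works and recent polynomial-time mixture learners [10, 11] concern finite mixtures with a specified noise family. The projections in [8, 9] rely on tensors whose rank is at most the number of components. Our tensors have no rank bound, and the task gradients have no norm bound. The screening step in Lemma 2 removes both requirements.

For Corollary 2, list-decodable estimation [12] gives error $\alpha^{-c}$ in polynomial time for any fixed $c>0$. The statistical query lower bound in [12] indicates that logarithmic error is out of reach under arbitrary contamination. Corollary 2 shows that this barrier disappears when the other data also carry Gaussian noise.

**Dictionaries.** Maurer et al. [13] prove statistical bounds for essentially our comparator class, using a nonconvex empirical minimization. Bhaskara and Tai [14] give an efficient, assumption-free greedy algorithm when the vectors to be represented are observed directly. To our knowledge, Theorem 1 is the first polynomial-time guarantee for arbitrary task distributions with $O(\log m)$ shots under a directional noise bound.

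**Other ingredients.** Lemma 3 is related to reweighting by products of linear forms [15]. Meta-learnt preconditioners appear in [16]. We also use the Frank–Wolfe argument [17], robust distance selection [18], median-of-means comparisons [19] and Gaussian data splitting [20].

**Limitations.** The constants and polynomial degrees are very large, so these are complexity results rather than practical algorithms. The learner is not restricted to exactly $m$ initializations. The covariance bound must hold at every parameter and for every task, and adversarially corrupted examples are not covered.

## B Proof of The Results in Sec. A.2

### B.1 Auxiliary Lemmas

Throughout this section, $1/\eta\ge10^6$ and $k\ge1$ are integers, and $D=\eta^{-8k}$.

A *source* is a procedure that, on each call, draws a fresh hidden distribution on $\mathbb R^d$ and returns $10k$ i.i.d. vectors from it. Calls are i.i.d., and $u$ denotes the mean of the hidden distribution. The source has *noise level* $s$ if every hidden distribution has covariance $\preceq s^2I$. Nothing is assumed about the law of $u$.

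**Lemma 1.** *Let $X$ have any mean and covariance $\preceq s^2I$, where $s>0$. Let $Y$ be $X$ plus an independent $\mathcal N(0,s^2I)$ vector. If $f=f(Y_1,\dots,Y_j)$ is a nonzero multilinear form in independent copies of $Y$, then for all $t>0$,*
$$\mathbb P\big(|f|\le t\,(\mathbb Ef^2)^{1/2}\big)\le6^j\sqrt t .$$

*Proof.* Rescale so that $s=1$. For a unit vector $b$, write $Z=\langle b,Y\rangle=a+\xi+\gamma$, where $a=\mathbb EZ$, $\mathbb E\xi^2\le1$, and $\gamma$ is an independent standard Gaussian. With $V=\sqrt2+|\xi|+|\gamma|$, we have $(\mathbb EZ^2)^{1/2}\le|a|+\sqrt2\le|Z|+V$. Hence
$$\mathbb E\frac{(\mathbb EZ^2)^{1/4}}{|Z|^{1/2}}\le1+\mathbb E\frac{V^{1/2}}{|Z|^{1/2}}\overset{①}{\le}1+(\mathbb EV^2)^{1/4}\big(\mathbb E|Z|^{-2/3}\big)^{3/4}\overset{②}{\le}6 .$$
Here ① is Hölder's inequality. For ②, we have $(\mathbb EV^2)^{1/2}\le2+\sqrt2$. Also, the density of $Z$ is at most $(2\pi)^{-1/2}$, so $\mathbb E|Z|^{-2/3}\le1+6/\sqrt{2\pi}<3.4$.

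For a nonzero matrix $A$, the ratio $\|AY\|^2/\mathbb E\|AY\|^2$ is a convex combination of variables of the form $Z^2/\mathbb EZ^2$. Convexity of $x\mapsto x^{-1/4}$ gives
$$\mathbb E\|AY\|^{-1/2}\le6\,(\mathbb E\|AY\|^2)^{-1/4}.\tag{1}$$

Put $f_i=\mathbb E[f^2\mid Y_1,\dots,Y_i]^{1/2}$. Given $Y_1,\dots,Y_{i-1}$, multilinearity gives $f_i=\|AY_i\|$ for a matrix $A$ with $\mathbb E\|AY\|^2=f_{i-1}^2$. By induction, (1) shows that $f_i>0$ almost surely and $\mathbb Ef_i^{-1/2}\le6^if_0^{-1/2}$. Markov's inequality for $f_j^{-1/2}=|f|^{-1/2}$ gives the claim. □

**Lemma 2.** *Given a source of noise level $1$, one can construct a matrix $P$ acting on $(\mathbb R^d)^{\otimes k}$, with between $1$ and $D$ orthonormal rows, using $\mathrm{poly}(d,\eta^{-k})$ calls and time. It is stored through matrices $U_j$ of size at most $D\times Dd$, as*
$$P=P_k,\qquad P_j=U_j(P_{j-1}\otimes I_d),\qquad P_0=1.\tag{2}$$
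*With probability at least $1-\eta^k$, every tensor $A$ with $\|A\|\le1$ satisfies*
$$\mathbb E_u\Big[\mathbf 1\{\|u\|\le1\}\,\big\langle A,(I-P^\top P)u^{\otimes k}\big\rangle^2\Big]\le\eta^{3k}.\tag{3}$$

*Proof.* **Construction.** Start with $P=1$, and let $N$ denote the current number of rows. For $j=1,\dots,k$, replace $P$ by $P\otimes I_d$, and then repeat the following round while $N>D$.

1. Make $n=kd(Dd)^3\eta^{-k}$ fresh calls. Add an independent $\mathcal N(0,I)$ vector to every returned vector.
2. In each call, use ten disjoint groups of $j$ vectors to form $h_1,\dots,h_{10}$, each of the form $P(Y_1\otimes\cdots\otimes Y_j)$.
3. Accept the call if $|\langle h_{2i-1},h_{2i}\rangle|\le3^{k+1}\sqrt N$ for $i=1,2,3,4$.
4. Let $\widehat M$ be the average over all $n$ calls of $\mathbf 1\{\text{accept}\}(h_9h_{10}^\top+h_{10}h_9^\top)/2$.
5. Let $V$ contain the top $\lfloor N/2\rfloor$ eigenvectors of $\widehat M$, and let $V_\perp$ contain the others. Replace $P$ by $V^\top P$.

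We always have $N\le Dd$, and there are at most $kd$ rounds. The representation (2) evaluates $P$ on a product of vectors in polynomial time.

**One round.** Condition on the current $P$. Given the hidden distribution, the vectors $h_i$ are i.i.d. with mean $a=Pu^{\otimes j}$ and second moment $S=P(\mathbb EYY^\top)^{\otimes j}P^\top$. Let $p$ be the conditional acceptance probability and let $\phi=\|S\|_F$. Then $\mathbb E\langle h_1,h_2\rangle^2=\phi^2>0$.

If $\|u\|\le1$, then $\mathbb EYY^\top\preceq3I$ and so $\phi\le3^k\sqrt N$. Each of the four tests then fails with probability at most $\frac19$, which gives $p\ge\frac12$.

For arbitrary $u$, the product $\langle h_1,h_2\rangle$ is multilinear in $2j$ vectors. Apply Lemma 1 to the four independent tests. With $B=3^{k+1}6^{4k}$, this gives
$$p\le\Big(6^{2k}\big(3^{k+1}\sqrt N/\phi\big)^{1/2}\Big)^4=\frac{B^2N}{\phi^2}.\tag{4}$$

The matrix $M=\mathbb E\widehat M=\mathbb E[p\,aa^\top]$ is positive semidefinite. Since $\|a\|^2\le\phi$, $p\le\sqrt p$ and $(\mathrm{tr}\,S)^2\le N\phi^2$, inequality (4) yields
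$$\mathrm{tr}\,M\le B\sqrt N,\qquad\mathbb E\|\widehat M-M\|_F^2\le\frac{\mathbb E[p\,(\mathrm{tr}\,S)^2]}n\le\frac{B^2N^2}n .$$
Therefore $\|\widehat M-M\|\le B/\sqrt N$, except with probability $N^3/n\le\eta^k/(kd)$. Assume this holds in every round.

The eigenvalue of $M$ in position $\lfloor N/2\rfloor+1$ is at most $2B/\sqrt N$, by the trace bound. By Weyl's inequality, the same eigenvalue of $\widehat M$ is at most $3B/\sqrt N$. Hence $V_\perp^\top MV_\perp\preceq(4B/\sqrt N)I$. Since $p\ge\frac12$ when $\|u\|\le1$,
$$\mathbb E\big[\mathbf 1\{\|u\|\le1\}\,V_\perp^\top aa^\top V_\perp\big]\preceq\tau I,\qquad\tau=\frac{8B}{\sqrt N}.\tag{5}$$

**Summing the rounds.** Index the rounds by $r$. Within one level $j$, each value of $N$ exceeds $D$ and is at least twice the next. Thus
$$\sum_r\tau_r\le\frac{32kB}{\sqrt D}=96k\cdot3888^k\eta^{4k}\le\eta^{3k}.$$

For round $r$ at level $j$, put $E_r=(V_\perp^\top P)\otimes I_d^{\otimes(k-j)}$, using the matrix $P$ from the start of that round. Telescoping shows that the final matrix satisfies $I-P^\top P=\sum_rE_r^\top E_r$. In particular, $\sum_r\|E_rA\|^2\le1$.

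Reshape $E_rA$ into a matrix $A_r$, so that
$$\langle E_rA,E_ru^{\otimes k}\rangle=(V_\perp^\top a)^\top A_r\,u^{\otimes(k-j)}.$$
When $\|u\|\le1$, this is at most $\|A_r^\top V_\perp^\top a\|$ in absolute value. By (5), its second moment on that event is at most $\tau_r\|A_r\|_F^2$. The Minkowski and Cauchy–Schwarz inequalities now bound the left side of (3) by $(\sum_r\sqrt{\tau_r}\|A_r\|_F)^2\le\sum_r\tau_r\le\eta^{3k}$. □

**Lemma 3.** *Suppose the source has noise level $\eta^8$, and construct $P$ by Lemma 2. From $P$ and $k$ vectors of a new call, one can compute a matrix $H\succeq0$ with $\mathrm{tr}\,H=1$ in time $\mathrm{poly}(d,\eta^{-k})$. For any fixed $v_1,\dots,v_m$ in the unit ball, the mean $u$ of the new call satisfies*
$$\mathbb P\Big(\|u\|\le1,\ \ \max_i|\langle u,v_i\rangle|\ge\eta,\ \ u^\top Hu<\eta^{16}\Big)\le(4m+3)\eta^k .$$

*Proof.* **Construction.** Add independent $\mathcal N(0,\eta^{16}I)$ vectors to the $k$ given vectors, obtaining $Y_1,\dots,Y_k$. Put
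$$Z_j=\big\|P\big(Y_1\otimes\cdots\otimes Y_j\otimes I_d^{\otimes(k-j)}\big)\big\|_F^2 .$$
Then $Z_0\le D$. Each $Z_j$ is positive almost surely, because $P\ne0$ and the $Y_i$ have densities.

Given $Y_1,\dots,Y_{j-1}$, the quantity $Z_j$ is a nonnegative quadratic form in $Y_j$ with trace $Z_{j-1}$. Write it as $Z_j=Z_{j-1}\,Y_j^\top H_jY_j$. Then $H_j\succeq0$ has trace one and depends only on $P,Y_1,\dots,Y_{j-1}$. Define
$$H=\frac1k\sum_{j=1}^kH_j .$$

To compute these matrices, set $h_0=1$ and $h_j=U_j(h_{j-1}\otimes Y_j)$. Set $\Gamma_k=I$, and let $\Gamma_{j-1}$ be the partial trace of $U_j^\top\Gamma_jU_j$ over its $\mathbb R^d$ factor. Then $Z_j=h_j^\top\Gamma_jh_j$, which gives $H_j$ in polynomial time.

**Most relevant means survive the projection.** Fix a $P$ satisfying (3). Suppose $|\langle u,v_i\rangle|\ge\eta$ but $\|Pu^{\otimes k}\|<\eta^k/2$. Then
$$\big|\langle v_i^{\otimes k},(I-P^\top P)u^{\otimes k}\rangle\big|\ge\eta^k/2 .$$
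By (3) and Markov's inequality, this occurs together with $\|u\|\le1$ with probability at most $4\eta^k$ for each $i$.

**A surviving mean is retained by $H$.** Fix a hidden distribution with $\|Pu^{\otimes k}\|\ge\eta^k/2$. Let $f$ be the component of $P(Y_1\otimes\cdots\otimes Y_k)$ in the direction of its mean $Pu^{\otimes k}$. Then $Z_k\ge f^2$ and $\mathbb Ef^2\ge\eta^{2k}/4$. Lemma 1 with $t=(\eta/6)^{2k}$ shows that, except with probability $\eta^k$,
$$Z_k\ge(\eta/6)^{4k}\,\eta^{2k}/4.\tag{6}$$

In the other direction, $\mathrm{tr}\,H_j=1$ implies
$$\mathbb E[Z_j/Z_{j-1}\mid Y_1,\dots,Y_{j-1}]\le u^\top H_ju+2\eta^{16}.$$
So $Z_j/\prod_{i\le j}(u^\top H_iu+2\eta^{16})$ is a nonnegative supermartingale. Except with probability $\eta^k$,
$$Z_k\overset{①}{\le}\eta^{-k}D\prod_{j=1}^k\big(u^\top H_ju+2\eta^{16}\big)\overset{②}{\le}\eta^{-9k}\big(u^\top Hu+2\eta^{16}\big)^k,\tag{7}$$
where ① is Markov's inequality and ② is the arithmetic–geometric mean inequality. Together, (6) and (7) give
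$$u^\top Hu+2\eta^{16}\ge\frac{\eta^{15}}{4\cdot6^4}\ge3\eta^{16}.$$

The failure probabilities are $\eta^k$ for (3), $4m\eta^k$ for survival, and $2\eta^k$ for (6) and (7). □

### B.2 Proof of Theorem 1

*Proof.* **Parameters.** Let $1/\eta=\lceil\max\{10^6,8/\varepsilon\}\rceil$ and set
$$\rho=\eta^{-16},\qquad\lambda=\eta^{33}/4,\qquad q=3\eta^{-34}.$$
Let $k$ be the least positive integer with $8mq\eta^k\le\delta$. Then $k=O(\log(m/\delta))$ and $\eta^{-k}\le8mq/(\delta\eta)$.

Work with $F_T(\theta)=\mathcal L_T(R\theta)/(2LR^2)$ and $v_i=c_i/R$, and rescale $\mathcal C$ accordingly. The function $F_T$ is $\frac12$-smooth, so
$$\|\nabla F_T(\theta)\|^2\le F_T(\theta)-\inf F_T.\tag{8}$$
The condition on the initial gap becomes $F_T(0)-\inf F_T\le\frac12$.

Divide the examples of each task into blocks of size $\lceil\eta^{-38}\sigma^2/(4L^2R^2)\rceil$. At a point chosen independently of a block, the average gradient over that block is unbiased and has covariance $\preceq\eta^{38}I$. For $C$ large enough, each task supplies $10kq$ blocks.

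**Adaptation.** Step $t\in\{0,\dots,q-1\}$ uses a trained matrix $P^{(t)}$ and $2k$ fresh block gradients at $\theta^t$. The first $k$ produce $H$ as in Lemma 3. Call the others $X_1,\dots,X_k$. Around each $HX_i$, take the smallest ball containing more than half of $HX_1,\dots,HX_k$. Let $g$ be the centre with the smallest radius, and set
$$\theta^{t+1}=(1-\lambda)\theta^t-\lambda\rho\,g .$$

**Training.** The matrices are trained in order. Given $P^{(0)},\dots,P^{(t-1)}$, define a source that draws a task, runs $t$ adaptation steps, and returns $10k$ fresh block gradients at $\theta^t$. Its hidden mean is $u_t=\nabla F_T(\theta^t)$ and its noise level is $\eta^{19}$. Lemma 2 applied to this source gives $P^{(t)}$. The stated task count and running time follow from the bounds on $q$ and $\eta^{-k}$.

**A good event.** Given the earlier matrices, the state of the new task at step $t$ is distributed as in a fresh call of this source, independently of $P^{(t)}$. Lemma 3 therefore applies. Outside an event of probability $(4m+3)\eta^k$, the condition $\|u_t\|\le1$ implies
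$$\rho\,u_t^\top Hu_t\ge\max_i|\langle u_t,v_i\rangle|-\eta.\tag{9}$$
Indeed, either the right side is negative, or the left side is at least $1$.

Since $\mathrm{tr}\,H^2\le1$, we have $\mathbb E\|H(X_i-u_t)\|^2\le\eta^{38}$, conditionally on $T,\theta^t$ and $H$. So each $HX_i$ is farther than $\eta^{17}/3$ from $Hu_t$ with probability at most $9\eta^4$. The probability that at least half of them are this far is at most $2^k(9\eta^4)^{k/2}\le\eta^k$. Otherwise the selected ball has radius at most $2\eta^{17}/3$ and contains a vector within $\eta^{17}/3$ of $Hu_t$. Hence
$$\|g-Hu_t\|\le\eta^{17}=\eta/\rho.\tag{10}$$
Both statements hold at every step, except with probability $q(4m+4)\eta^k\le\delta$. The rest of the proof is deterministic on this event.

**One step.** Define
$$w_t=\max_{c\in\mathcal C}\langle u_t,\theta^t-c\rangle=\langle u_t,\theta^t\rangle+\max_i|\langle u_t,v_i\rangle| .$$
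Suppose $\|\theta^t\|\le2\rho$ and $F_T(\theta^t)\le F_T(0)+\frac12$. Then (8) gives $\|u_t\|\le1$, and (10) gives $\|g\|\le2$. Consequently $\|\theta^{t+1}\|\le2\rho$ and $\|\theta^{t+1}-\theta^t\|\le4\lambda\rho$. Thus
$$\begin{aligned}F_T(\theta^{t+1})&\overset{①}{\le}F_T(\theta^t)-\lambda\langle u_t,\theta^t+\rho g\rangle+4\lambda^2\rho^2\\&\overset{②}{\le}F_T(\theta^t)-\lambda w_t+3\lambda\eta,\end{aligned}\tag{11}$$
where ① uses smoothness, and ② uses (9), (10) and $4\lambda\rho^2=\eta$.

**Part (a).** Put $\Delta_t=F_T(\theta^t)-\min_{\mathcal C}F_T$. Since $0\in\mathcal C$, we have $0\le\Delta_0\le\frac12$. Convexity gives $w_t\ge\Delta_t$. Induction using (11) yields
$$\Delta_t\le(1-\lambda)^t\Delta_0+3\eta .$$
This bound implies $F_T(\theta^t)\le F_T(0)+3\eta$, so the hypotheses of (11) persist. Finally, $(1-\lambda)^q\le e^{-3/(4\eta)}\le\eta$, and so $\Delta_q\le4\eta\le\varepsilon/2$.

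**Part (b).** Suppose $w_t>4\eta$ for all $t<q$. By (11), each step decreases $F_T$ by more than $\lambda\eta$, so the hypotheses of (11) again persist. The total decrease exceeds $q\lambda\eta=\frac34$, which contradicts the initial gap. Hence some $w_t\le\varepsilon/2$.

Multiplying both conclusions by $2LR^2$ restores the original scale. □

## C Proofs of The Results in Sec. A.3

### C.1 An Auxiliary Lemma for Task Assignment

Dividing the loss by $\mu$, we assume in Secs. C.1 and C.2 that $\mu=1$ and $L=\kappa$.

Consider a finite list of points, in which each entry $a$ has a tolerance $\tau_a>0$. A task $T$ selects an entry using $\nu$ independent blocks, whose average gradients have covariance $\preceq s^2I$. Put $e_{ab}=(a-b)/\|a-b\|$, with $e_{ab}=0$ if the points coincide. Let $G_{ab}$ be the median over the blocks of the inner product of $e_{ab}$ with the block gradient at $a$. The task selects an entry minimizing
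$$\mathrm{score}(a)=\tau_a+\max_b\,(G_{ab}-\tau_b).$$

**Lemma 4.** *Suppose the list is independent of the blocks given $T$, and every $\tau_a\ge2s$. Except with probability $2^{-\nu}(\sum_a2s/\tau_a)^2$, the selected entry $\hat a$ satisfies*
$$\|\hat a-\theta_T^*\|\le\min_b\big(3\kappa\|b-\theta_T^*\|+8\tau_b\big).$$

*Proof.* By Chebyshev's inequality, one block misestimates $\langle\nabla\mathcal L_T(a),e_{ab}\rangle$ by more than $\tau_a+\tau_b$ with probability at most $s^2/(4\tau_a\tau_b)$. For $\nu=1$ this is already below the last bound in the next display. For $\nu\ge2$, the median errs by this much with probability at most
$$2^\nu\Big(\frac{s^2}{4\tau_a\tau_b}\Big)^{\nu/2}\le2^{-\nu}\frac{2s}{\tau_a}\frac{2s}{\tau_b}.$$
Take a union bound over all pairs, and assume that no such error occurs.

Fix $b$, and put $x=\|\hat a-\theta_T^*\|$ and $y=\|b-\theta_T^*\|$. We may assume $x>3\kappa y$. Strong convexity and smoothness give
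$$\langle\nabla\mathcal L_T(\hat a),\hat a-b\rangle\ge x^2-\kappa xy\ge\tfrac23x^2,\qquad\|\hat a-b\|\le\tfrac43x .$$
Hence $\langle\nabla\mathcal L_T(\hat a),e_{\hat ab}\rangle\ge x/2$. Since $\|\nabla\mathcal L_T(b)\|\le\kappa y$,
$$x/2-2\tau_b\le\mathrm{score}(\hat a)\le\mathrm{score}(b)\le\kappa y+2\tau_b .$$
This gives $x\le2\kappa y+8\tau_b$. □

### C.2 Proof of Theorem 2

*Proof.* **Parameters.** Let $C_1$ be the constant of Theorem 1, and put $\varepsilon=1/(12800\kappa^3)$. Let $A$ be a sufficiently large absolute multiple of $\varepsilon^{-C_1/2}$. We may assume $K\ge A^2\Lambda$. For $i\ge0$, define
$$\tau_i=2^iA\sigma\sqrt{\Lambda/K},\qquad R_i=32\tau_i,\qquad\delta_i=2^{-i}\delta/4,\qquad n_i=\Big\lceil\frac2\alpha\log\frac1{\delta_i}\Big\rceil .$$
Let $S\ge0$ be the least integer with $R_S\ge R$.

Put $W=n_0+\sum_{i\ge0}2^{-i}n_{i+1}=O(\alpha^{-1}\log\frac1\delta)$, and choose $\nu=O(\Lambda)$ with $2^{-\nu}W^2\le\alpha\delta/4$. Every selection uses $\nu$ blocks from the second half of a task's examples. We can take $s=2\sigma\sqrt{\nu/K}$, and our choice of $A$ ensures $2s\le\tau_0$. Every list used below has $\sum_a\tau_0/\tau_a\le W$. Each application of Lemma 4 therefore fails with probability at most $\alpha\delta/4$.

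**Algorithm.** Start with $\Theta_S=\{0\}$. For $i=S,\dots,1$, let $\Theta_{i-1}$ consist of the outputs of $n_i$ independent trials of the following procedure.

1. For each $c\in\Theta_i$, train the learner of Theorem 1 on fresh tasks, with origin $c$, radius $2R_i$, $m=1$, accuracy $\varepsilon$ and failure probability $\alpha/4$.
2. Draw a fresh task, and run all these adaptation rules on the first half of its examples.
3. Let this task select among the resulting points, each with tolerance $\tau_i$. Output its selection.

Half of the examples suffice in step 2. Indeed, both $1$ and $\sigma^2/R_i^2$ are at most $K/(A^2\Lambda)$, and $\log(4/\alpha)\le\Lambda$. So Theorem 1 requires at most $2\varepsilon^{-C_1}K/A^2$ examples.

Next, pool $\Theta_0,\dots,\Theta_S$, giving tolerance $\tau_i$ to the entries of $\Theta_i$. Let $n_0$ fresh tasks each select from this pool. Their selections form the output list $\Theta$. A new task selects from $\Theta$ with all tolerances equal to $\tau_0$. The stated complexity bounds follow from Theorem 1.

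**One scale.** Fix the new task $T$, and put $\theta^\circ=\theta_T^*$ and $r=r_\alpha(\theta^\circ)$. Call a task $T'$ a *neighbour* if $\|\theta_{T'}^*-\theta^\circ\|\le r$. Neighbours have probability at least $\alpha$.

Condition on $\Theta_i$. Suppose that $R_i\ge40\kappa^2r$ and that some $c\in\Theta_i$ is within $R_i$ of $\theta^\circ$. Every neighbour has its optimum within $2R_i$ of $c$, so it meets the initial-gap condition of Theorem 1. Apply part (a) with comparator $\theta^\circ$. Outside an event of probability $\alpha/4$, if the task $T'$ in step 2 is a neighbour, then the point $\theta'$ obtained from $c$ satisfies
$$\|\theta'-\theta_{T'}^*\|^2\overset{①}{\le}2\big(\mathcal L_{T'}(\theta')-\mathcal L_{T'}(\theta_{T'}^*)\big)\overset{②}{\le}\kappa r^2+8\varepsilon\kappa R_i^2\le\Big(\frac{R_i}{24\kappa}\Big)^2 .$$
Here ① is strong convexity, and ② combines Theorem 1 with smoothness. If the selection also succeeds, Lemma 4 places the trial's output within
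$$R_i/8+8\tau_i+r\le R_i/2=R_{i-1}$$
of $\theta^\circ$. Each trial achieves this with probability at least $\alpha-\alpha/4-\alpha/4=\alpha/2$. Hence $\Theta_{i-1}$ contains such a point, except with probability $\delta_i$.

**All scales.** Let $j$ be the least index in $\{0,\dots,S\}$ with $R_j\ge40\kappa^2r$, or let $j=S$ if there is none. In either case $R_j\le\max\{R_0,80\kappa^2r\}$. Since $\|\theta^\circ\|\le R_S$, induction shows that $\Theta_j$ contains a point within $R_j$ of $\theta^\circ$, except with probability $\sum_{i\ge1}\delta_i$.

A neighbour that selects successfully from the pool then returns a point within
$$3\kappa(R_j+r)+8\tau_j+r\le4\kappa(R_j+r)$$
of $\theta^\circ$. So $\Theta$ contains such a point, except with further probability $\delta_0$. One last application of Lemma 4 gives
$$\|\hat\theta-\theta_T^*\|\le12\kappa^2(R_j+r)+8\tau_0=O(\kappa^4r+\kappa^2\tau_0).$$
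The total failure probability is at most $\sum_{i\ge0}\delta_i+\alpha\delta/4\le\delta$. Undoing the normalization replaces $\sigma$ by $\sigma/\mu$. □

### C.3 Proof of Corollary 1

*Proof.* The open ball of radius $r_\alpha(c_i)$ around $c_i$ contains $\theta_T^*$ with probability at most $\alpha$. With probability at least $1-m\alpha=1-\delta$, the optimum lies outside all $m$ of these balls. In that case, for every $i$,
$$r_\alpha(\theta_T^*)\le\|\theta_T^*-c_i\|+r_\alpha(c_i)\le2\|\theta_T^*-c_i\| .$$
Now apply Theorem 2 conditionally on $T$, with $\Lambda=O(\log(m/\delta))$. □

### C.4 Proof of Corollary 2

*Proof.* Given $X\sim\mathcal N(\theta,I)$, draw independent $g_1,\dots,g_K\sim\mathcal N(0,KI)$, and let $\bar g$ be their average. Conditionally on $\theta$, the vectors $z_j=X+g_j-\bar g$ are jointly Gaussian, with mean $\theta$, covariance $KI$ and zero cross-covariances. They are therefore $K$ i.i.d. examples of a task.

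Under the loss $\frac12\|\cdot-z\|^2$, this task has optimum $\theta$, with $L=\mu=1$ and $\sigma^2=K$. Apply Theorem 2 with $\delta=\alpha/10$ and the least admissible $K$. An atom $\theta^\circ$ of mass at least $\alpha$ has $r_\alpha(\theta^\circ)=0$. If its norm is at most $R$, the output list contains a point within $O(\sqrt\Lambda)$ of it, except with probability $\alpha/10$. There are at most $1/\alpha$ such atoms, so a union bound gives the claim. □

### C.5 Proof of Proposition 1

*Proof.* Use the loss $\frac12\|\theta-z\|^2$ and the tasks $\mathcal N(Re_i,\sigma^2I)$, where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Comparing each task with $\mathcal N(0,\sigma^2I)$ bounds the mutual information between $i$ and the $K$ examples by $KR^2/(2\sigma^2)=\frac14\log m$. By Fano's inequality, any estimate of $i$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log m}\ge\frac12$.

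The optima are $\sqrt2R$ apart, so any point at distance less than $R/\sqrt2$ from $\theta_T^*$ identifies $i$. This proves the distance bound. The risk bound follows because the excess risk equals $\frac12\|\hat\theta-\theta_T^*\|^2$. □
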